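# Subspace Angles and Total Least Squares: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An incompatible system $AX\approx B$, with $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times d}$, can be made compatible by projecting $[A\ B]$ onto a subspace of dimension $k\le n$. The main theorem of a 1992 preprint of Fierro and Bunch bounds, from below and from above, the 2-norm distance between the resulting minimum norm solution and the SVD-based total least squares solution. Both bounds use the angle between the two nullspaces. That theorem is false as stated, so it cannot be proved at full strength. Under its hypotheses, we show that the lower bound holds for all data exactly when $k=n$, and the upper bound exactly when $k=n$, $k=1$ or $d=1$. We give short proofs of these cases and of corrected bounds that hold in all dimensions. The corrected upper bound carries a factor less than $\sqrt2$, and this constant is best possible outside the three cases above. In the Frobenius norm no extra factor is needed.

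## 1. Introduction

When both the data matrix $A\in\mathbb R^{m\times n}$ and the observations $B\in\mathbb R^{m\times d}$ contain errors, the system

$$AX\approx B \tag{1.1}$$

is usually replaced by a nearby compatible system of lower rank. Fix $1\le k\le n$, $d\ge1$ and $m\ge n+d$. Let $[A\ B]=U\Sigma V^T$ be a singular value decomposition (SVD), with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Write $U=[U_1\ U_2]$ and $V=[V_1\ V_2]$, where $U_1$ and $V_1$ have $k$ columns. We compare

$$[\tilde A\ \tilde B]=P[A\ B]\qquad\text{and}\qquad[\hat A\ \hat B]=U_1U_1^T[A\ B], \tag{1.2}$$

where $P$ is any orthogonal projector of rank $k$. The first system comes from a method M of the user's choice, and the second from the SVD-based total least squares (TLS) method. Their minimum norm solutions are

$$X=X_M=\tilde A^+\tilde B,\qquad Y=X_{SVD}=\hat A^+\hat B .$$

Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $R(\cdot)$ and $N(\cdot)$ are the range and nullspace. A semicolon stacks blocks vertically. The $k$th singular value of $A$ is $\sigma_k'$.

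Let the columns of $G$ be an orthonormal basis of $N([\tilde A\ \tilde B])$. Let $G_2$ and $V_{22}$ be the last $d$ rows of $G$ and $V_2$, and let $\theta$ be the largest canonical angle between $R(G)$ and $R(V_2)$. Theorem 2 of Fierro and Bunch [2] asserts that the condition

$$\max(\|A-\tilde A\|,\ \|A-\hat A\|)<\sigma_k' \tag{1.3}$$

implies

$$\sin\theta\ \le\ \|X-Y\|\ \le\ \sin\theta\,\|G_2^+\|\,\|V_{22}^+\|. \tag{1.4}$$

The argument given there rests on the CS decomposition. **Each of the two inequalities in (1.4) can fail under (1.3).**

The numerical analysis of TLS goes back to Golub and Van Loan [5], and Wei [12] studied problems with more than one solution. As reported in [2], Chan and Hansen [1] had an upper bound of this type for full rank $A$ and small $\theta$. When $k=n$, (1.4) compares the distance between two matrices with the gap between their graphs. This is a classical subject; see Kato [7, Ch. IV] and the gap formulas of Nakamoto [9] and Kulkarni and Ramesh [8]. Our method combines the identity behind those formulas with the splitting into row space and nullspace components used by Wedin [11]. More recently, Jin and Coulson [6] obtained a local bound for a related subspace predictor, using basis alignment and pseudoinverse perturbation theory. Fierro and Bunch returned to the subject in [3] and [4]. We have not been able to consult those two papers, and our statements about (1.4) refer only to the preprint [2].

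Our aim is to prove what is true in (1.4) by elementary means, and to repair the rest. The proofs need neither the CS decomposition nor a perturbation theorem for pseudoinverses, and they assume no result from [2]. Section 2 describes the two nullspaces. Section 3 proves the corrected bounds and the valid cases of (1.4). Section 4 applies them to QR factorizations. Section 5 gives the counterexamples and shows that the list of valid cases is complete.

## 2. Compatibility and Nullspaces

Assume (1.3). If $\tilde A$ had rank less than $k$, then $N(\tilde A)$ would contain a unit vector $w$ in the span of the first $k$ right singular vectors of $A$. This would give $\sigma_k'\le\|Aw\|=\|(A-\tilde A)w\|<\sigma_k'$. The same argument applies to $\hat A$. Since both matrices in (1.2) have rank at most $k$,

$$\operatorname{rank}\tilde A=\operatorname{rank}[\tilde A\ \tilde B]=k,\qquad \operatorname{rank}\hat A=\operatorname{rank}[\hat A\ \hat B]=k. \tag{2.1}$$

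Only (2.1) is used in the rest of this section and in Section 3. The results therefore apply to any two compatible systems of rank $k$, and the roles of the two systems may be exchanged.

Let $\mathcal N_X$ and $\mathcal N_Y$ be the nullspaces of $[\tilde A\ \tilde B]$ and $[\hat A\ \hat B]$, with orthonormal bases $G$ and $V_2$ and orthogonal projectors $P_X$ and $P_Y$. Put

$$\Pi_X=\tilde A^+\tilde A,\qquad \Pi_Y=\hat A^+\hat A,\qquad \alpha=\sqrt{1+\|X\|^2},\qquad \beta=\sqrt{1+\|Y\|^2}.$$

We have $\Pi_XX=X$ and $[\tilde A\ \tilde B]=\tilde A[I_n\ X]$. Hence

$$\mathcal N_X=\{(Xz+w;\,-z): z\in\mathbb R^d,\ w\in N(\tilde A)\},\qquad \mathcal N_X^\perp=\{(r;\,X^Tr): r\in R(\tilde A^T)\}. \tag{2.2}$$

In matrix form, define

$$F_X=\begin{bmatrix}X\\-I_d\end{bmatrix},\qquad J_X=\begin{bmatrix}I_n-\Pi_X\\0\end{bmatrix},\qquad L_X=\begin{bmatrix}\Pi_X\\X^T\end{bmatrix}.$$

Then

$$\mathcal N_X=R(F_X)\oplus R(J_X),\quad \mathcal N_X^\perp=R(L_X),\quad \|F_X\|=\alpha,\quad\|J_X\|\le1,\quad\|L_X\|\le\alpha, \tag{2.3}$$

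and the direct sum is orthogonal. Define $F_Y,J_Y,L_Y$ in the same way.

To identify the constants in (1.4), note that $\tilde Ax=\tilde Bz$ exactly when $(x;-z)=Gc$ for some $c$. In that case $G_2c=-z$ and $\|x\|^2+\|z\|^2=\|c\|^2$. So $G_2$ has full row rank, and the shortest $x$ corresponds to $c=-G_2^+z$. Thus

$$F_X=-GG_2^+,\qquad \|G_2^+\|=\alpha,\qquad\text{and likewise}\qquad \|V_{22}^+\|=\beta. \tag{2.4}$$

The right side of (1.4) is therefore $\alpha\beta\sin\theta$.

Let $\Theta$ be the diagonal matrix of canonical angles between $\mathcal N_X$ and $\mathcal N_Y$. For subspaces of equal dimension, the standard formulas [10, Ch. I] are

$$\sin\theta=\|P_X-P_Y\|=\|(I-P_Y)P_X\|=\|(I-P_X)P_Y\|,$$

$$\|\sin\Theta\|_F=\|(I-P_Y)P_X\|_F=\|(I-P_X)P_Y\|_F .$$

We also need the largest angle $\psi$ between $N(\tilde A)$ and $N(\hat A)$, given by $\sin\psi=\|\Pi_Y(I-\Pi_X)\|$. It is zero when $k=n$.

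## 3. TLS Perturbation Bounds

Split $X-Y$ along the row space and the nullspace of $\hat A$. Multiplying out the blocks gives

$$\Pi_Y(X-Y)=L_Y^TF_X,\qquad (I-\Pi_Y)(X-Y)=(I-\Pi_Y)X=J_Y^TL_XX. \tag{3.1}$$

Each of the products $L_Y^TF_X$ and $J_Y^TL_X$ pairs vectors in one nullspace with vectors orthogonal to the other. Each therefore carries a factor $\sin\theta$, and we obtain the corrected form of (1.4).

**Theorem 1.** *Assume (2.1), which holds in particular under (1.3). Then*

$$\sin^2\theta-\sin^2\psi\ \le\ \|X-Y\|^2\ \le\ \rho^2\alpha^2\beta^2\sin^2\theta, \tag{3.2}$$

*where*

$$\rho^2=1+\frac{\min(\|X\|,\|Y\|)^2}{1+\max(\|X\|,\|Y\|)^2}<2 .$$

*If $k=n$, both inequalities in (1.4) hold.*

**Proof:** By symmetry we may assume $\|X\|\le\|Y\|$. From (2.3),

$$\|L_Y^TF_X\|=\|L_Y^T(I-P_Y)P_XF_X\|\le\alpha\beta\sin\theta,$$

$$\|J_Y^TL_XX\|=\|J_Y^TP_Y(I-P_X)L_XX\|\le\alpha\|X\|\sin\theta .$$

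The two parts in (3.1) have orthogonal ranges. Hence $\|X-Y\|^2\le\alpha^2(\beta^2+\|X\|^2)\sin^2\theta$, which is the upper bound.

For the lower bound, choose unit vectors $u\in\mathcal N_X$ and $v\in\mathcal N_Y^\perp$ with $u^Tv=\sin\theta$. By (2.2), $u=(Xz+w;-z)$ and $v=(r;Y^Tr)$, with $w\in N(\tilde A)$ and $r\in R(\hat A^T)$. Here $\|r\|\le1$, and $\|z\|^2+\|w\|^2\le1$ because $w\perp Xz$. By the Cauchy–Schwarz inequality,

$$\sin\theta=r^T(X-Y)z+r^Tw\le\|X-Y\|\,\|z\|+\sin\psi\,\|w\|\le\sqrt{\|X-Y\|^2+\sin^2\psi}.$$

If $k=n$, then $\psi=0$ and the second part in (3.1) vanishes. The same estimates then give (1.4). $\square$

Both inequalities in (1.4) can also be kept in all dimensions by changing the angle.

**Corollary 1.** *Assume (2.1), and let $\varphi$ be the largest canonical angle between $R(F_X)$ and $R(F_Y)$. Then $\sin\varphi\le\|X-Y\|\le\alpha\beta\sin\varphi$.*

**Proof:** Apply the last statement of Theorem 1 to the rank-$n$ systems $[I_n\ X]$ and $[I_n\ Y]$. $\square$

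Returning to $\theta$, we next give the other situations in which the factor $\rho$ can be dropped.

**Theorem 2.** *Assume (2.1). Then*

$$\|X-Y\|_F\le\alpha\beta\,\|\sin\Theta\|_F. \tag{3.3}$$

*If $k=1$ or $d=1$, the upper bound in (1.4) holds.*

**Proof:** Put $a=\|(I-\Pi_Y)X\|_F$ and $b=\|(I-\Pi_X)Y\|_F$. By symmetry we may assume $a/\alpha\le b/\beta$. Let $P_1$ and $P_2$ be the orthogonal projectors onto $R(F_X)$ and $R(J_X)$, and put $s_i=\|(I-P_Y)P_i\|_F$. By (2.3), $s_1^2+s_2^2=\|\sin\Theta\|_F^2$. From (3.1) and its counterpart with $X$ and $Y$ exchanged,

$$\|\Pi_Y(X-Y)\|_F=\|L_Y^T(I-P_Y)P_1F_X\|_F\le\alpha\beta s_1,$$

$$b=\|J_X^TP_2(I-P_Y)L_YY\|_F\le\beta^2s_2 .$$

Thus $a\le\alpha b/\beta\le\alpha\beta s_2$. Since $\|X-Y\|_F^2=\|\Pi_Y(X-Y)\|_F^2+a^2$, (3.3) follows.

If $k=1$, then $I-P_Y$ has rank one, so $\|\sin\Theta\|_F=\sin\theta$. The upper bound in (1.4) then follows from (3.3).

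If $d=1$, let $e$ be the last coordinate vector, and put $p=P_Xe$ and $q=P_Ye$. Then (2.4) reads $F_X=-p/\|p\|^2$ and $\alpha=1/\|p\|$, and similarly for $Y$. The distance formula for inversion in the unit sphere, which is checked by squaring both sides, gives

$$\|X-Y\|=\left\|\frac p{\|p\|^2}-\frac q{\|q\|^2}\right\|=\frac{\|p-q\|}{\|p\|\,\|q\|}=\alpha\beta\,\|(P_X-P_Y)e\|\le\alpha\beta\sin\theta.\qquad\square$$

Part of this can also be deduced from Wedin's theorem [11]. For matrices $S,T$ of the same size and of full column rank, he proves $\|S^+-T^+\|\le\sqrt2\,\|S^+\|\|T^+\|\|S-T\|$, with constant $1$ when the two differences are measured in the Frobenius norm. With $E=(0;I_d)$, (2.4) says that $F_X^T=-(P_XE)^+$. His theorem therefore yields the case $d=1$, and the upper bound in (3.2) with $\sqrt2$ in place of $\rho$. The direct argument avoids that theorem and gives the smaller factor.

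The proof in [2] breaks down where it uses $\|Mx\|\ge\sigma_{\min}(M)\|x\|$ for a matrix $M$ with more columns than rows. For the lower bound, $M$ is in effect $(G_2^+)^T$. For the upper bound, it is the matrix $[I_k\ D]$ in equation (3.14) of [2]. Both steps are valid when $k=n$, but not in general.

## 4. Orthogonal Projection by QR Factorization

The main application of (1.4) in [2] is to a factorization

$$[A\ B]\,\Pi=[Q_1\ Q_2]\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix}, \tag{4.1}$$

where $\Pi$ is a permutation matrix, $[Q_1\ Q_2]$ has orthonormal columns, and $R_{11}$ has order $k$. Take $P=Q_1Q_1^T$, so that $\|[A\ B]-[\tilde A\ \tilde B]\|=\|R_{22}\|$. A standard estimate of the angle (compare [1]) gives the following bound.

**Corollary 2.** *If $\|R_{22}\|<\sigma_k'$, then the solution $X$ obtained from (4.1) satisfies*

$$\|X-Y\|\le\rho\,\alpha\beta\,\frac{\|R_{22}\|}{\sigma_k}.$$

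**Proof:** We have $\|A-\tilde A\|\le\|R_{22}\|$. Since the truncated SVD is a best approximation of rank at most $k$, also $\|A-\hat A\|\le\sigma_{k+1}\le\|R_{22}\|$. So (1.3) holds. Every unit vector $u\in\mathcal N_X$ satisfies $\sigma_k\|V_1^Tu\|\le\|[A\ B]u\|\le\|R_{22}\|$. Hence $\sin\theta\le\|R_{22}\|/\sigma_k$, and Theorem 1 applies. $\square$

Inequality (4.16) of [2] is this bound with $2$ in place of $\rho$. It therefore remains true, although it was derived there from (1.4).

## 5. Examples: Limits of the Bounds

A counterexample to (1.4) must come from data satisfying (1.2) and (1.3). The next lemma supplies such data for any two distinct nullspaces that are close enough. By (2.4), the nullspaces determine the solutions.

**Lemma 1.** *Let two systems satisfy (2.1) and $0<4\beta^2\sin\theta<1$. For every $m\ge n+d$ there are data $[A\ B]$ and a rank-$k$ orthogonal projector $P$ such that (1.3) holds and the matrices in (1.2) have nullspaces $\mathcal N_X$ and $\mathcal N_Y$, respectively.*

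**Proof:** It suffices to treat $m=n+d$, since zero rows can be appended. Put $\eta=\sqrt{\sin\theta}$, so that $2\eta<1/\beta\le1$, and take

$$C=[A\ B]=(I-P_Y)+\eta P_Y .$$

The rank-$k$ truncated SVD of $C$ is $I-P_Y$. It has nullspace $\mathcal N_Y$, and $\|A-\hat A\|\le\eta$.

Let $S$ be the orthogonal projector onto $C\mathcal N_X$, and put $P=I-S$. Since $C$ is nonsingular, $P$ has rank $k$ and $N(PC)=\mathcal N_X$. For $u\in\mathcal N_X$,

$$\|(I-P_Y)Cu\|=\|(I-P_Y)u\|\le\eta^2\|u\|\le\eta\|Cu\|.$$

Thus $\|(I-P_Y)S\|\le\eta$, and so $\|A-\tilde A\|\le\|SC\|\le2\eta$.

Finally, let $r$ lie in the $k$-dimensional space $R(\Pi_Y)$. The vector $v=(r;Y^Tr)$ lies in $\mathcal N_Y^\perp$, so $v^TC=v^T$. Hence

$$\|r\|^2=v^TC(r;0)=v^TAr\le\beta\|r\|\,\|Ar\|.$$

It follows that $\sigma_k'\ge1/\beta>2\eta$, which gives (1.3). $\square$

### 5.1 The Lower Bound

Let $k<n$ and $\tilde B=\hat B=0$. Choose $\tilde A$ and $\hat A$ of rank $k$ with $0<\sin\psi<1/4$. Then $X=Y=0$, $\beta=1$ and $\theta=\psi>0$, so Lemma 1 applies. The lower bound in (1.4) fails, while the lower bound in (3.2) is an equality.

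The failure also occurs for QR with column pivoting. Take $n=2$, $k=d=1$ and

$$[A\ B]=\left[\begin{array}{cc|c}3&1&0\\0&1&0\\0&0&1\end{array}\right],\qquad P=e_1e_1^T .$$

Here $\sigma_1'\ge3$, $\|A-\tilde A\|=1$ and $\|A-\hat A\|=3/\sigma_1'\le1$, so (1.3) holds. Both projections annihilate $B$, so $X=Y=0$. If $\theta$ were zero, $(3;1)$ would be an eigenvector of $A^TA$. But $A^TA(3;1)=(30;11)$.

### 5.2 The Upper Bound

Let $n=3$ and $k=d=2$. For $t>0$ and $0<\epsilon<1$, put $\beta=\sqrt{1+t^2}$ and consider the systems

$$\hat C=\left[\begin{array}{ccc|cc}1&0&0&t&0\\0&1&0&0&t\end{array}\right],\qquad \tilde C=\left[\begin{array}{ccc|cc}1&0&\epsilon&t&0\\0&1&0&\beta\epsilon&t\end{array}\right].$$

They satisfy (2.1), and their minimum norm solutions are

$$Y=\begin{bmatrix}t&0\\0&t\\0&0\end{bmatrix},\qquad X=\begin{bmatrix}t/(1+\epsilon^2)&0\\ \beta\epsilon&t\\ t\epsilon/(1+\epsilon^2)&0\end{bmatrix}.$$

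Only the first column of $X-Y$ is nonzero, and

$$\|X-Y\|=\epsilon\sqrt{\beta^2+t^2/(1+\epsilon^2)}. \tag{5.1}$$

As an orthonormal basis $V_2$ of $N(\hat C)$, take $(t;0;0;-1;0)/\beta$, $(0;t;0;0;-1)/\beta$ and $(0;0;1;0;0)$. Then

$$\tilde CV_2=\begin{bmatrix}0&0&\epsilon\\-\epsilon&0&0\end{bmatrix}.$$

Both singular values of $\hat C$ equal $\beta$, and $\|\tilde C-\hat C\|=\beta\epsilon$. So $\|\tilde C^+\|\le1/(\beta(1-\epsilon))$. Since $I-P_X=\tilde C^+\tilde C$,

$$0<\sin\theta=\|\tilde C^+\tilde CV_2\|\le\frac{\epsilon}{\beta(1-\epsilon)}. \tag{5.2}$$

For example, take $t=1$ and $\epsilon=0.01$. Then $4\beta^2\sin\theta<0.06$, so Lemma 1 applies. From (5.1), (5.2) and $\alpha\le\beta+\|X-Y\|<1.432$,

$$\|X-Y\|>0.0173,\qquad \sin\theta\,\|G_2^+\|\,\|V_{22}^+\|=\alpha\beta\sin\theta<0.0145 .$$

The upper bound in (1.4) therefore fails. Letting the parameters vary gives the complete classification.

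**Theorem 3.** *Fix $1\le k\le n$, $d\ge1$ and $m\ge n+d$, and consider all data and rank-$k$ orthogonal projectors satisfying (1.3).*

*(a) The lower bound in (1.4) always holds if and only if $k=n$.*

*(b) The upper bound in (1.4) always holds if and only if $k=n$, $k=1$ or $d=1$.*

*(c) If $2\le k<n$ and $d\ge2$, the smallest constant $c$ for which $\|X-Y\|\le c\,\alpha\beta\sin\theta$ always holds is $\sqrt2$.*

**Proof:** Theorems 1 and 2 give the "if" statements and show that $c=\sqrt2$ suffices. Section 5.1 completes (a). It remains to show that no smaller constant works in (c), which also completes (b).

Fix $t$ in the example above and let $\epsilon\to0$. By (5.2), Lemma 1 applies for small $\epsilon$. Also $X\to Y$, so $\alpha\to\beta$. By (5.1) and (5.2),

$$\frac{\|X-Y\|}{\alpha\beta\sin\theta}\ \ge\ \frac{1-\epsilon}{\alpha}\sqrt{\beta^2+\frac{t^2}{1+\epsilon^2}}\ \longrightarrow\ \sqrt{1+\frac{t^2}{1+t^2}}. \tag{5.3}$$

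This limit tends to $\sqrt2$ as $t\to\infty$.

For general $2\le k<n$ and $d\ge2$, enlarge both systems in the same way before applying Lemma 1. Add $k-2$ new unknowns, each with an equation setting it to zero. Then add $n-k-1$ zero columns to the coefficient matrix and $d-2$ zero columns to the right-hand side. This only borders $X$, $Y$ and $P_X-P_Y$ with zeros, so (5.3) is unchanged. $\square$

The limit in (5.3) is also the limit of $\rho$ along this family. In these dimensions, the upper bound of Theorem 1 is thus asymptotically attained for every prescribed value $\|Y\|=t>0$.

## 6. Conclusions

Under condition (1.3), the two-sided bound (1.4) holds for all data only when $k=n$. Its upper half also holds when $k=1$ or $d=1$. Each half fails in all of its remaining dimensions. The identities (3.1) show what is missing when $k<n$: the nullspace of the coefficient matrix can move as well. Accounting for this motion gives bounds that are valid in every dimension, with the angle $\psi$ in the lower bound and a factor $\rho<\sqrt2$ in the upper bound. The practical conclusion of [2] stands: for solutions of moderate norm, nearby nullspaces give nearby TLS solutions. The converse does not hold when $k<n$.
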